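\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\wt}{\widetilde}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large\textbf{Shape Theory Via SV Decomposition:\\
the Cone and the Disk Determine the Model}}
\author{Claude}
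\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cone of Le and Kendall retains only the singular values of a landmark matrix, and
the disk only their ratios. We prove that their laws still identify the non central, non
isotropic model, up to the unavoidable symmetries. For planar and spatial landmarks the
cone law determines every mean and every row covariance matrix. In every dimension
$K\ge2$ the disk law determines almost every such pair up to scale. In particular, the
distribution of one number, the condition number of a Gaussian $p\times2$ matrix,
generically determines its mean and row covariance. The results hold for a class of
elliptical generators containing the Kotz models of integer index. The generator is
identified too, except possibly from the disk of a triangle.
\end{abstract}

\section{Introduction and the main principle}

Let $\mathbf{X}:N\times K$ be an elliptical matrix of $N$ landmarks in $K$ dimensions,
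with column scale matrix $\bT$. Put $p=N-1$ and let $\mathbf{L}:p\times N$ be a Helmert
submatrix. The approach of \citet{LK93} reduces $\Y=\mathbf{L}\mathbf{X}\bT^{-1/2}$ to its
singular values $\mathbf{D}=\diag(D_1,\dots,D_n)$, $n=\min(p,K)$, and then to
$\mathbf{W}=\mathbf{D}/\|\mathbf{D}\|$. We call the laws of $\mathbf{D}$ and $\mathbf{W}$
the \emph{cone law} and the \emph{disk law}.

\citet{DC10} sought to free this theory from isotropy. They obtained series for both
densities with an arbitrary covariance matrix, but could fit only the isotropic model.
Behind the computational difficulty lies a more basic question: do the cone and the disk
contain the information needed to recover a non isotropic model? For planar data the
disk is the single number $D_1/D_2$, however many landmarks there are.

Identifiability in shape theory has been studied for much richer statistics.
\citet{L93} and \citet{LM02} observe all distances between landmarks, which amounts to
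observing $\Y\Y'$. For spectral data, the closest result we know is that of \citet{H18}.
It concerns the free deterministic equivalents of two models, one with zero mean and one
with isotropic noise. In both, the unknown is essentially one spectrum. Here we use the
exact laws, the scale may be unobserved, and the position of the mean relative to the
eigenspaces of the covariance has to be found.

Explicitly, let $\Y:p\times K$ have density
\begin{equation}\label{model}
 |\bS|^{-K/2}\,h\!\left[\tr\bS^{-1}(\Y-\bmu)(\Y-\bmu)'\right],\qquad h(y)=P(y)e^{-y/2}.
\end{equation}
The mean $\bmu$ is arbitrary, $\bS$ is positive definite, and $P$ is any polynomial, of
any degree $q$, which makes (\ref{model}) a density. This class contains the three
generators fitted by \citet{DC10}. We call $(\bmu,\bS,h)$ a \emph{triple}, and mark with
a tilde all objects belonging to a second triple with the same $N$ and $K$.

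The cone law does not change under
$(\bmu,\bS)\mapsto(\mathbf{Q}\bmu\mathbf{H},\mathbf{Q}\bS\mathbf{Q}')$, with
$\mathbf{Q}\in\mathcal{O}(p)$ and $\mathbf{H}\in\mathcal{O}(K)$. Pairs so related are
\emph{equivalent}. The disk law is also invariant under
$(\bmu,\bS)\mapsto(c\bmu,c^2\bS)$, $c>0$. Pairs related by these two operations are
\emph{similar}. We prove the following converses.
\begin{itemize}
\item The cone law determines $h$ and the equivalence class of $(\bmu,\bS)$ for all
parameters if $K\le3$. For larger $K$ this holds for all $\bmu$ when $\bS$ has simple
eigenvalues, and for almost all $\bmu$ when $\bS$ is arbitrary (Theorem \ref{th:cone}).
\item For all $N\ge3$ and $K\ge2$, the disk law determines the similarity class of almost
every $(\bmu,\bS)$. If $N\ge4$, the generator may be unknown and is also determined
(Theorem \ref{th:disk}). When $N>1+K(K+1)/2$, three explicit open conditions suffice
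(Theorem \ref{th:explicit}).
\end{itemize}
No genericity is ever assumed of the competing pair $(\wt\bmu,\wt\bS)$. Section
\ref{sec:special} treats an unknown $\bT$ and the central case, and Section
\ref{sec:mouse} returns to the mouse vertebra example.

The main principle is to replace the singular values by lengths along a random frame.
Let $\bU=(\bu_1,\dots,\bu_r)$ be a uniformly distributed orthonormal $r$-frame of
$\mathbb{R}^K$, independent of $\Y$, and put
$$X_j=\tfrac12\|\Y\bu_j\|^2.$$
The conditional law of $(X_1,\dots,X_r)$ given $\Y$ depends only on $\mathbf{D}$. So the
cone law determines the joint law of the $X_j$, and the disk law determines that of
their ratios.

Let $\sigma_k$ be the distinct eigenvalues of $\bS$, with multiplicities $p_k$ and
spectral projectors $\boldsymbol{\Pi}_k$, and put
$\B_k=\bmu'\boldsymbol{\Pi}_k\bmu/(2\sigma_k)$. Two pairs are equivalent exactly when they
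have the same $(\sigma_k,p_k)$ and their tuples $(\B_k)$ are \emph{conjugate}, that is,
simultaneously similar under $\mathcal{O}(K)$. In the Gaussian case the $X_j$ are
independent given $\bU$, with moment generating functions $\ell(t,\bu_j)$, where
\begin{equation}\label{ell}
 \ell(t,\bu)=\prod_k(1-\sigma_kt)^{-p_k/2}
 \exp\Big\{\sum_k\frac{\sigma_kt}{1-\sigma_kt}\,\bu'\B_k\bu\Big\}.
\end{equation}
The essential singularities of (\ref{ell}) concentrate the average over $\bU$ on special
frames, real for the cone and complex for the disk. The parameters can be read at those
frames.

The other generators are reached by differentiation. The $\nu$-th derivative in $z$, at
$z=1$, of the density of $\mathcal{N}(\bmu,z\bS\otimes\I_K)$ has the form (\ref{model})
with a polynomial of degree exactly $\nu$. Hence the law (\ref{model}) equals
\begin{equation}\label{op}
 \sum_{\nu=0}^qc_\nu\,\partial_z^\nu\,\mathcal{N}(\bmu,z\bS\otimes\I_K)\Big|_{z=1},
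 \qquad c_q\ne0,
\end{equation}
where the real coefficients $(c_\nu)$ and the generator $h$ determine each other.

\section{Identifiability via the cone}

For symmetric $K\times K$ matrices $\A_j$ define
$$\varphi(\A_1,\dots,\A_K)=\max_{\bU\in\mathcal{O}(K)}\sum_{j=1}^K\bu_j'\A_j\bu_j.$$
The \emph{profile} of a tuple $(\B_k)$ is the family of numbers
$\varphi(x_1\B_{k_1},\dots,x_K\B_{k_K})$, for all $x_j\ge0$ and all indices $k_j$,
repetitions allowed.

\begin{lem}\label{lem:rate}
Two triples with the same cone law have the same $\sigma_k$, $p_k$ and $h$. Moreover, for
nonzero real $x_j$,
$$\varphi(x_1\B_{k_1},\dots,x_K\B_{k_K})=\varphi(x_1\wt\B_{k_1},\dots,x_K\wt\B_{k_K})$$
whenever both sides are nonnegative or both are negative. In particular the profiles
coincide.
\end{lem}
\begin{proof}
Take $r=K$ and $y_{kj}=\sigma_kt_j/(1-\sigma_kt_j)$. By (\ref{ell}) and (\ref{op}), for
small $\mathbf{t}$,
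\begin{align*}
 L(\mathbf{t})=\E e^{\sum_jt_jX_j}&=F(\mathbf{t})\prod_{k,j}(1-\sigma_kt_j)^{-p_k/2},\\
 F(\mathbf{t})&=\E\Big[J\exp\sum_{k,j}y_{kj}\bu_j'\B_k\bu_j\Big].
\end{align*}
Here $J$ is a polynomial of degree at most $2q$ in the $y_{kj}$, whose part of degree $2q$
is $c_q(\sum y_{kj}^2\bu_j'\B_k\bu_j)^q$. Thus $F$ and $L^2$ continue as single valued
holomorphic functions wherever no $t_j$ equals any $1/\sigma_k$.

Put all $t_j=t$, so that the dependence on $\bU$ disappears. As $t\uparrow1/\sigma_k$,
with $y=\sigma_kt/(1-\sigma_kt)$,
\begin{equation}\label{size}
 |L|\sim C\,y^{Kp_k/2+qo_k}e^{y\tr\B_k},\qquad C>0,
\end{equation}
where $o_k=2$ if $\B_k\ne\mathbf{0}$ and $o_k=1$ otherwise. This determines $\sigma_k$,
$\tr\B_k$, $o_k$ and $Kp_k/2+qo_k$. Summing the last numbers gives $q$, since
$\sum p_k=p$, and then we obtain each $p_k$. Formula (\ref{size}) holds for any nonzero
operator in (\ref{op}), with $q$ its order. Applied to the difference of the two
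operators, it shows that they are equal. So $\wt h=h$ and $\wt F=F$.

Now choose $t_j$ with $y_{k_jj}=\rho x_j$ and let $\rho\to\infty$. The other $y_{kj}$ stay
bounded, and uniformly in $\bU$,
$$J/(c_q\rho^{2q})\longrightarrow\Big(\sum_jx_j^2\bu_j'\B_{k_j}\bu_j\Big)^q.$$
If $\varphi\ne0$, this limit is positive near every maximising frame, and therefore
$\rho^{-1}\log|F|\to\varphi$. If $\varphi=0$, then $\limsup\rho^{-1}\log|F|\le0$. The
stated equality follows. It extends to all $x_j\ge0$ by continuity.
\end{proof}

The \emph{compression} of a tuple to a subspace is the restriction of all its quadratic
forms to that subspace.

\begin{lem}\label{lem:peel}
The profile of a tuple determines:
\begin{enumerate}
\item the eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ of each $\B_k$;
\item when $\lambda_r>\lambda_{r+1}$, the profile of the compression to the orthogonal
complement of the first $r$ eigenvectors of $\B_k$;
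\item $\tr f(\B_k)\B_l$, for all $k,l$ and all polynomials $f$.
\end{enumerate}
If the smallest eigenvalue of $\B_k$ is simple, the cone law also determines the profile
of the compression to the orthogonal complement of its eigenvector.
\end{lem}
\begin{proof}
With $r$ arguments equal to $\B_k$ and the rest zero,
$\varphi=\lambda_1+\dots+\lambda_r$. This gives 1. If $\lambda_r>\lambda_{r+1}$, the
maximum is attained exactly when $\bu_1,\dots,\bu_r$ span the first $r$ eigenvectors. By
compactness, as $x\to\infty$,
$$\varphi(x\B_k,\dots,x\B_k,\A_{r+1},\dots,\A_K)-x(\lambda_1+\dots+\lambda_r)$$
tends to the value of $\varphi$ at the compressions of $\A_{r+1},\dots,\A_K$. This gives 2.
The traces of the compressions of $\B_l$ give its trace against each spectral projector
of $\B_k$, hence 3.

For the last claim use the same limit with first argument $-x\B_k$, the others being
positive multiples of members of the tuple. If $\lambda_K=0$, then $\varphi\ge0$ for both
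triples. If $\lambda_K>0$, then $\varphi<0$ for both when $x$ is large. In either case
Lemma \ref{lem:rate} applies.
\end{proof}

\begin{thm}\label{th:cone}
Suppose that two triples have the same cone law. Then $\wt h=h$, and $(\wt\bmu,\wt\bS)$ is
equivalent to $(\bmu,\bS)$ in each of the following cases:
\begin{enumerate}
\item $K\le3$, with no restriction on $\bmu$ or $\bS$;
\item every $\B_k$ has rank at most one, as happens for all $\bmu$ when $\bS$ has simple
eigenvalues;
\item $\bS$ is arbitrary and $\bmu$ lies outside a Lebesgue null set depending on $\bS$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{lem:rate} it remains to show that the two tuples are conjugate. In an
orthonormal basis beginning with a given vector $\bv$ we write
\begin{equation}\label{block}
 \B_l=\begin{pmatrix}d_l&\bb_l'\\ \bb_l&\bC_l\end{pmatrix}.
\end{equation}

1. The case $K=1$ is immediate. For $K=2$, Lemma \ref{lem:peel} gives $\tr\B_k$ and
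$\tr\B_k\B_l$. So the traceless parts are known up to an isometry of the plane of
traceless symmetric matrices, and every such isometry is a conjugation.

Let $K=3$, and let $\bv$ be a unit eigenvector of $\B_k$ for a simple extreme eigenvalue.
Lemma \ref{lem:peel} and the case $K=2$ determine $(\bC_l)$ up to conjugation. Hence they
determine $d_l=\tr\B_l-\tr\bC_l$ and
$$2\bv'\B_l\B_m\bv=\tr\B_l\B_m-\tr\bC_l\bC_m+d_ld_m.$$
A symmetric $3\times3$ matrix is a linear combination of $\I$ and of such projectors
$\bv\bv'$, with coefficients depending only on its eigenvalues. Therefore all
$\tr\B_k\B_l\B_m$ are determined.

If all $\B_k$ are scalar we are done. Otherwise fix one such $\bv$ and choose bases with
$\wt d_l=d_l$ and $\wt\bC_l=\bC_l$. The numbers $\tr\B_l\B_m$ give the products
$\bb_l'\bb_m$, so $\wt\bb_l=\bO\bb_l$ for one $\bO\in\mathcal{O}(2)$. Put
$\bb=\sum x_l\bb_l=(\beta_1,\beta_2)'$ and $\bC=\sum x_l\bC_l$. Equality of the cubic forms
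$\tr(\sum x_l\B_l)^3$ gives the polynomial identity
$$0=\bb'(\bC-\bO'\bC\bO)\bb=(\beta_1^2-\beta_2^2)f+2\beta_1\beta_2g,$$
where the linear forms $f,g$ make up the first row of the traceless matrix
$\bC-\bO'\bC\bO$.

If the $\bb_l$ span the plane, then $\beta_1,\beta_2$ are independent linear forms. So
$\beta_1\beta_2$ divides $f$, and $f=g=0$. Otherwise $\bO$ can be taken to be a
reflection, equal to $\diag(1,-1)$ in a suitable basis. Then $f=0$, and one of
$\beta_1,\beta_2,g$ vanishes identically. In all cases, either $\bO$ commutes with every
$\bC_l$, or $\wt\bb_l=\pm\bb_l$ with a common sign. The tuples are then conjugate by
$\diag(1,\bO)$ or by $\diag(\pm1,\I_2)$.

2. The ranks are the same for both tuples. Write $\B_k=\bv_k\bv_k'$. The Gram determinant
of a set of these vectors containing $\bv_k\ne\mathbf{0}$ is $\|\bv_k\|^2$ times the Gram
determinant of the others projected on $\bv_k^\perp$. By Lemma \ref{lem:peel} and
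induction on $K$, the profile determines all principal minors of $(\bv_k'\bv_l)$. Two real
symmetric matrices with equal principal minors are conjugate by a diagonal matrix of
signs \citep{ES80}. Thus $\wt\bv_k=\pm\mathbf{H}\bv_k$ for one
$\mathbf{H}\in\mathcal{O}(K)$.

3. Call a tuple \emph{rigid} if every tuple with its profile is conjugate to it. It
suffices to show that $\B_k=\mathbf{M}_k'\mathbf{M}_k$ is almost surely rigid when the
$\mathbf{M}_k:p_k\times K$ are independent standard Gaussian matrices. We use induction on
$K$, for all sizes $p_k$ at once, discarding blocks of size zero. The case $K=1$ is clear.

Use (\ref{block}) in a basis which diagonalises $\B_1$ in decreasing order. The other
$\mathbf{M}_l$ remain independent standard Gaussian matrices, and the nonzero eigenvalues
of $\bC_1$ have a joint density. So, up to conjugation, the law of $(\bC_l)$ is absolutely
continuous with respect to the law for sizes $(p_1-1,p_2,\dots)$ in dimension $K-1$. By
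induction and Lemma \ref{lem:peel}, we may assume that $\wt\bC_l=\bC_l$, $\wt d_l=d_l$ and
$\wt\bb_1=\bb_1=\mathbf{0}$.

Given the $\bC_l$, the vectors $\bb_l$, $l\ge2$, are independent with laws
$\mathcal{N}(\mathbf{0},\bC_l)$. Almost surely the nonzero eigenvalues of $\bC_l$ are
simple. The matrices $\B_l$ and $\wt\B_l$ have the same characteristic polynomial
$$|x\I-\bC_l|\,\{x-d_l-\bb_l'(x\I-\bC_l)^{-1}\bb_l\}.$$
Hence $\wt\bb_l$ arises from $\bb_l$ by changing signs of its coordinates in an eigenbasis
of the range of $\bC_l$. From $\tr\B_l\B_m$ and $\tr\B_l^2\B_1$ we get
$$\wt\bb_l'\wt\bb_m=\bb_l'\bb_m,\qquad \wt\bb_l'\bC_1\wt\bb_l=\bb_l'\bC_1\bb_l.$$
For each of the finitely many choices of signs, these polynomial equations in the
coordinates either hold identically or fail almost surely.

Suppose there are at least three blocks. Eigenvectors in the ranges of two different
$\bC_l$, $l\ge2$, are almost surely not orthogonal, so the first identity makes all signs
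equal. Suppose there are two blocks and $\bC_1\ne\mathbf{0}$. Two eigenvectors in the
range of $\bC_2$ are almost surely not $\bC_1$-orthogonal, so the second identity makes
all signs equal. A common sign change is a conjugation. With two blocks and
$\bC_1=\mathbf{0}$, every sign change is a conjugation. With one block there is nothing
to prove.
\end{proof}

Consistent inference therefore needs no infinite series.

\begin{cor}
Let $K\le3$ and fix a bound on $q$. There are finitely many symmetric polynomials in
$D_1^2,\dots,D_n^2$ whose expectations determine $h$ and the equivalence class of
$(\bmu,\bS)$. On a compact parameter set, their least squares fit to the sample means is
strongly consistent.
\end{cor}
\begin{proof}
By (\ref{op}), the expectation of each symmetric polynomial is a polynomial in
$(\bmu,\bS,c_0,c_1,\dots)$. By Hilbert's basis theorem, finitely many of the equalities
between the expectations under two triples imply all the others. These moments determine
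the cone law, because $\|\Y\|^2$ has an exponential moment. Now apply Theorem
\ref{th:cone}. By the strong law, almost surely every limit point of the estimators has
the true moments.
\end{proof}

\section{Identifiability via the disk}

The function $L$ is no longer available. We use instead $\E\prod_jX_j^{s_j}$, with purely
imaginary $s_j$ of sum zero, which the disk law determines. Recovering laws from those of
ratios is a classical theme for independent variables, see \citet{K67}. Our $X_j$ are
dependent, and for $K=2$ there is only one ratio.

The laws $\mathcal{N}(\bmu,z\bS\otimes\I)$ and $\mathcal{N}(w\bmu,\bS\otimes\I)$,
$w=z^{-1/2}$, have the same disk law. So in (\ref{op}) we may apply to the latter an
operator
$$\mathcal{P}=\sum_{\nu=0}^qb_\nu\,\partial_w^\nu\big|_{w=1},\qquad b_q\ne0,$$
with real coefficients which determine $h$. In (\ref{ell}), replacing $\bmu$ by $w\bmu$ is
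the same as replacing $\bu$ by $w\bu$.

Below, $\bu$ may be complex, and a prime never involves complex conjugation. All estimates
are uniform for $\bu$ in compact subsets of $\mathbb{C}^K$, so $\mathcal{P}$ can be applied
to them by Cauchy's formula. The letters $c,C$ denote positive constants. Put
$a_k=\log\sigma_k$ and
$$\mathbf{R}_k=-\frac12\B_k+\sum_{l\ne k}\frac{\sigma_l}{\sigma_k-\sigma_l}\B_l.$$
When $p_k=1$, write $\B_k=\bv_k\bv_k'$.

Let $f(y)=\ell(-e^{-y},\bu)$. For purely imaginary $s$ define
$$M(s,\bu)=\frac1{\Gamma(1-s)}\int_{-\infty}^\infty e^{sy}\,\frac{df}{dy}\,dy.$$
Since $\int_0^\infty t^{-s}Xe^{-tX}dt=\Gamma(1-s)X^s$, in the Gaussian case
$M(s,\bu_j)=\E(X_j^s\mid\bU)$. Let $\gamma^+$ descend from $\ii$ along the imaginary axis,
go counterclockwise round a small circle about $0$, and return to $\ii$. Let $\gamma^-$ be
its mirror image in the real axis. With the branch of $f$ continued from the real line,
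put
$$M_k^\pm(s,\bu)=\int_{\gamma^\pm}e^{sy}f(a_k\pm\ii\pi+y)\,dy.$$

\begin{lem}\label{lem:mellin}
The functions $M_k^\pm$ are entire of exponential type in $s$, and are
$O(e^{C\sqrt{|s|}})$ for $\pm\im s\ge0$. For $s=\pm\ii\eta$, $\eta\to\infty$,
\begin{equation}\label{split}
 \Gamma(-s)e^{\pi\eta}M(s,\bu)=\sum_ke^{a_ks}M_k^\pm(s,\bu)+O(e^{-\eta}).
\end{equation}
Let $p_k=1$. On any ray in $\pm\im s>0$, and for either fixed determination of $\sqrt s$,
\begin{equation}\label{wave}
 M_k^\pm(s,\bu)=\frac{e^{2\sqrt s\,\bv_k'\bu}A(s,\bu)+e^{-2\sqrt s\,\bv_k'\bu}A(s,-\bu)}
 {\sqrt s}+O\big(e^{-c|s|^{3/4}}\big).
\end{equation}
Here $A(s,\cdot)$ is entire and tends locally uniformly to
$\kappa\exp(\bu'\mathbf{R}_k\bu)$. The constant $\kappa\ne0$ is real or purely imaginary,
and $|\kappa|$ depends only on $k$ and the spectrum of $\bS$.
\end{lem}
\begin{proof}
The loops are compact, which gives the exponential type. Taking the circle of radius
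$|s|^{-1/2}$, for large $|s|$, gives the bound.

The derivative of $f$ decays exponentially at both ends of horizontal strips. Its
singularities nearest the real axis are $a_k\pm\ii\pi$. Move the contour to
$\im y=\pm(\pi+1)$, keeping a loop around each of these points, and integrate by parts on
the loops. The horizontal pieces and the boundary terms are $O(e^{-(\pi+1)\eta})$. The
loops give $-se^{-\pi\eta}\sum_ke^{a_ks}M_k^\pm$. This proves (\ref{split}).

Let $p_k=1$ and $x=\bv_k'\bu$. Since $1/(e^y-1)=1/y-1/2+O(y)$,
$$f(a_k\pm\ii\pi+y)=y^{-1/2}e^{x^2/y}\sum_{\nu\ge0}g_\nu(\bu)y^\nu.$$
The $g_\nu$ are even and entire, $|g_\nu|\le C(2\delta)^{-\nu}$ for some $\delta\in(0,1)$,
and
$$g_0=\pm\prod_{l\ne k}(1-\sigma_l/\sigma_k)^{-p_l/2}\exp(\bu'\mathbf{R}_k\bu).$$
Cut the loop at $|y|=\delta$, which costs $O(e^{-c|s|})$. Then keep only the terms with
$\nu\le|s|^{3/4}$, which costs $O(2^{-|s|^{3/4}}e^{C\sqrt{|s|}})$. Finally extend the loop to
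$\pm\ii\infty$. This costs $O(e^{-c|s|})$, because on the added parts the polynomial is
$O(e^{|s|^{3/4}|y|/\delta})$ and $|e^{sy}|=e^{-|\im s||y|}$.

Expanding $e^{x^2/y}$ and using Hankel's formula on the infinite loop,
$$\int e^{sy+x^2/y}y^{\nu-1/2}dy=\pm2\ii\sqrt\pi\;\partial_s^\nu
 \frac{\cosh(2x\sqrt s)}{\sqrt s}.$$
So (\ref{wave}) holds with
$$A(s,\bu)=\pm\ii\sqrt\pi\sum_{\nu\le|s|^{3/4}}g_\nu(\bu)\,\sqrt s\,e^{-2x\sqrt s}\,
 \partial_s^\nu\frac{e^{2x\sqrt s}}{\sqrt s}.$$
For $\nu\ge1$, Cauchy's estimate on the circle of radius $\nu|s|^{1/4}/2\le|s|/2$ about $s$
bounds the $\nu$-th term by $(C|s|^{-1/4})^\nu$. Only the term $\nu=0$ survives in the limit.
\end{proof}

Fix $r\le K$ and nonzero real $\xi_1,\dots,\xi_r$ with sum zero. For
$I=(k_1,\dots,k_r)$, repetitions allowed, define the \emph{frequency} $\omega_I$ and the
function $\Phi_I$ by
$$\omega_I=\sum_j\xi_ja_{k_j},\qquad
 \Phi_I(\tau)=\mathcal{P}\,\E\prod_{j=1}^rM_{k_j}^{\operatorname{sgn}\xi_j}(\tau\xi_j,w\bu_j).$$

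\begin{lem}\label{lem:sep}
If two triples have the same disk law, then for each real $\omega$ the function
$$\Psi_\omega=\sum_{\omega_I=\omega}\Phi_I-\sum_{\wt\omega_I=\omega}\wt\Phi_I$$
decays exponentially on every ray $\arg\tau=\theta\in(0,\pi)$.
\end{lem}
\begin{proof}
For $\tau=\ii\eta$, the number
$\E\prod X_j^{\tau\xi_j}=\mathcal{P}\E\prod M(\tau\xi_j,w\bu_j)$ is the same for both
triples. By (\ref{split}),
\begin{equation}\label{sum}
 \sum_\omega e^{\omega\tau}\Psi_\omega(\tau)=O(e^{-c\eta}),\qquad\tau=\ii\eta,\quad
 \eta\to\infty.
\end{equation}
Recall that the indicator $\limsup_{\rho\to\infty}\rho^{-1}\log|\Psi(\rho e^{\ii\theta})|$
of a nonzero entire function of exponential type is continuous and trigonometrically
convex in $\theta$ \citep[Lecture 8]{Le96}. Each $\Psi_\omega$ has indicator at most $0$ on
$(0,\pi)$. By convexity, this indicator is either negative throughout $(0,\pi)$ or zero
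throughout.

Delete the terms of the first kind, which preserves (\ref{sum}). Suppose that some term
remains, and divide the sum by $e^{\omega\tau}$ for the largest remaining $\omega$. The
other terms then decay exponentially for $0<\theta<\pi/2$. So the quotient has indicator
zero there, and by continuity at $\pi/2$. This contradicts (\ref{sum}).
\end{proof}

Suppose now that $\bS$ has simple eigenvalues. Take $\sqrt\xi=-\ii\sqrt{|\xi|}$ for
$\xi<0$, and put
$$\bC=(\sqrt{\xi_1}\bv_{k_1},\dots,\sqrt{\xi_r}\bv_{k_r}),\qquad
 \mathbf{S}=\bC\bC'=\sum_j\xi_j\bv_{k_j}\bv_{k_j}'.$$
The matrix $\mathbf{S}$ is real and symmetric. Let $\alpha$ and $\beta$ be the sums of
$\sqrt{|\lambda|}$ over its positive and its negative eigenvalues $\lambda$, respectively.
Put $\zeta=\alpha-\ii\beta$.

\begin{lem}\label{lem:saddle}
Let $\mathcal{P}$ be any real operator of exact order $q$. On the ray
$\arg\tau=\theta\in(0,\pi)$,
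\begin{equation}\label{upper}
 \limsup\frac{\log|\Phi_I(\tau)|}{2\sqrt{|\tau|}}\le
 \alpha\cos\frac\theta2+\beta\sin\frac\theta2.
\end{equation}
If $\bv_{k_1},\dots,\bv_{k_r}$ are linearly independent, equality holds, and
\begin{equation}\label{asym}
 \Phi_I(\tau)\sim b_q\kappa_1\cdots\kappa_r\,Z\,\tau^{q/2-\nu_0}
 e^{2\zeta\sqrt\tau+\Lambda},\qquad
 \Lambda=\sum_j\bu_j^{*\prime}\mathbf{R}_{k_j}\bu_j^*.
\end{equation}
Here the $\kappa_j$ come from Lemma \ref{lem:mellin}, $\nu_0$ depends only on $K,r$, and
$Z\ne0$ depends only on $K,q,\theta$, the $\xi_j$ and the eigenvalues of $\mathbf{S}$. The
complex frame $\bU^*$ depends only on $\bC$, equivariantly under $\mathcal{O}(K)$. The
matrix $\bC'\bU^*$ is symmetric, with trace $\zeta$ and square $\bC'\bC$.
\end{lem}
\begin{proof}
Insert (\ref{wave}), with roots $\sqrt\tau\sqrt{\xi_j}$ and $\arg\sqrt\tau=\theta/2$. The
$2^r$ resulting terms have equal expectations, by the symmetries $\bu_j\mapsto-\bu_j$. Thus
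$$\Phi_I(\tau)=\frac{2^r\tau^{(q-r)/2}}{\prod_j\sqrt{\xi_j}}
 \E\big[e^{2\sqrt\tau\tr\bC'\bU}\mathcal{A}_\tau(\bU)\big]+o(1),$$
where $\mathcal{A}_\tau$ is entire and tends locally uniformly to
$$b_q(2\tr\bC'\bU)^q\prod_j\kappa_j\exp(\bu_j'\mathbf{R}_{k_j}\bu_j).$$
In this expectation we may replace $\bU$ by $\bU\bO$ for any complex $r\times r$ matrix
with $\bO\bO'=\I$. Indeed, the result is holomorphic in $\bO$ and constant on
$\mathcal{O}(r)$, hence constant (Weyl's unitary trick). In the exponent, $\bC$ becomes
$\bC\bO'$.

Rotate $\mathbb{R}^K$ so that $\mathbf{S}=\diag(e_1^2,\dots,e_m^2,0,\dots,0)$, where each
$e_j$ is a positive multiple of $1$ or of $-\ii$. Then $\re(\sqrt\tau e_j)>0$ and
$\sum e_j=\zeta$. The rows of $\bC$ are mutually orthogonal for the standard bilinear form.
The first $m$ can be moved by some $\bO$ to $e_j$ times the first $m$ coordinate vectors.
The others span a totally isotropic subspace of the complement. They can be made
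arbitrarily small by contracting that subspace and expanding a dual isotropic one. Since
$\bU$ is a real frame, (\ref{upper}) follows.

If the vectors are independent, then $m=r$ and the remaining rows vanish. Let
$\mathbf{T}=(\mathbf{t}_1,\dots,\mathbf{t}_r)$ consist of the first $r$ coordinate vectors,
$\mathbf{E}=\diag(e_j)$ and $\bO=\mathbf{E}^{-1}\mathbf{T}'\bC$. Then $\bO\bO'=\I$,
$\bC=\mathbf{T}\mathbf{E}\bO$, and
$$\tr\bC'\bU\bO=\zeta-\tfrac12\sum_je_j\|\bu_j-\mathbf{t}_j\|^2.$$
Rescale local coordinates at $\bU=\mathbf{T}$ by $|\tau|^{-1/4}$ and use dominated
convergence. The limit is a complex Gaussian integral whose quadratic form has positive
definite real part, so it is not zero. This gives (\ref{asym}) with $\bU^*=\mathbf{T}\bO$.
Finally, $\bC'\bU^*=\bO'\mathbf{E}\bO$.
\end{proof}

Let $G_{kl}=\bv_k'\bv_l$. Thus $\mathbf{G}=(G_{kl})$ is the noncentrality matrix
$\frac12\bS^{-1/2}\bmu\bmu'\bS^{-1/2}$, written in an eigenbasis of $\bS$. Denote its
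principal minors of orders two and three by $\Delta_{kl}$ and $\Delta_{klm}$. Consider the
conditions:
\begin{itemize}
\item[(A)] $\bS$ has simple eigenvalues, and the products $\sigma_k\sigma_l\sigma_m$,
$k\le l\le m$, are distinct.
\item[(B)] No two of the $\bv_k$ are parallel or orthogonal. If $K\ge3$, any three are
linearly independent.
\item[(C)] If $\A$ is symmetric and $\bv_k'\A\bv_k$ does not depend on $k$, then
$\A=\mathbf{0}$.
\end{itemize}
For $p,K\ge2$, conditions (A) and (B) define an open set with null complement. So do all
three together when $p>K(K+1)/2$.

\begin{lem}\label{lem:minors}
Let $p,K\ge2$, assume (A) and (B), and let a second triple have the same disk law. Then
$\wt\bS$ has simple eigenvalues. After rescaling and relabelling, there are
$\epsilon=\pm1$ and a real $\lambda$ such that, for all distinct indices,
\begin{equation}\label{minors}
 \wt\sigma_k=\sigma_k^\epsilon,\qquad \wt G_{kk}=\epsilon G_{kk}+\lambda,\qquad
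 \wt\Delta_{kl}=\Delta_{kl},\qquad\wt\Delta_{klm}=\Delta_{klm}.
\end{equation}
For $p=2$ we may take $\epsilon=1$. If $\epsilon=1$ and $\lambda=0$, the two pairs are
similar and $\wt h=h$.
\end{lem}
\begin{proof}
Take $\boldsymbol{\xi}=(1,-1)$. By (A), the $p(p-1)$ frequencies $a_k-a_l$, $k\ne l$, are
distinct. Each $\Phi_{(k,l)}$ is unbounded by (\ref{asym}). By Lemma \ref{lem:sep}, all
these numbers are frequencies of the second triple. Hence $\wt\bS$ has $p$ distinct
eigenvalues, and the $\wt a_k$ have exactly the same differences, each occurring once.

Rescaling does not affect the $\bv_k$. For the moment order and translate both sets so
that $a_1=\wt a_1=0$ are the least elements and $a_p=\wt a_p$ the greatest. An interior
point $x$ of the second set satisfies $x=a_k-a_l$ and $a_p-x=a_m-a_{m'}$, with $k>l$ and
$m>m'$. By (A), the multisets $\{k,m,1\}$ and $\{l,m',p\}$ coincide. So $x=a_k$ or
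$x=a_p-a_l$, with an interior index. If both types occurred, their difference would give
$a_k+a_l+a_{m'}=a_1+a_p+a_m$ for some $m,m'$ and interior $k,l$, against (A). So the two
sets are equal or are mirror images, which is the first assertion of (\ref{minors}).

The pair $(k,l)$ is matched with $(k,l)$ if $\epsilon=1$ and with $(l,k)$ if
$\epsilon=-1$. Combine Lemma \ref{lem:sep} with (\ref{asym}) for the first triple and
(\ref{upper}) for the second, and let $\theta$ tend to $0$ and to $\pi$. We obtain
$\wt\alpha\ge\alpha>0$ and $\wt\beta\ge\beta>0$. So $\wt\bv_k,\wt\bv_l$ are independent,
(\ref{asym}) applies to both triples, and $\wt\alpha=\alpha$, $\wt\beta=\beta$. The next two
assertions follow from
$$\alpha^2-\beta^2=G_{kk}-G_{ll},\qquad\alpha^2\beta^2=\Delta_{kl}.$$

If $K=2$, the minors of order three vanish. If $K,p\ge3$, take
$\boldsymbol{\xi}=(1+\delta,-1,-\delta)$ and distinct $k,l,m$. The frequency is
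$(a_k-a_l)+\delta(a_k-a_m)$. For small $\delta>0$, two frequencies agree only if both
differences agree. So $(k,l,m)$ is alone at its frequency in the first triple. In the
second it is matched only with $(k,l,m)$ if $\epsilon=1$, and with nothing if
$\epsilon=-1$. The latter contradicts Lemmas \ref{lem:sep} and \ref{lem:saddle}.

The nonzero eigenvalues of $\mathbf{S}$ are those of
$\diag(\boldsymbol{\xi})\mathbf{G}_I$, where $\mathbf{G}_I$ is the principal submatrix.
This product has determinant $(1+\delta)\delta\Delta_{klm}$. At $\delta=0$ it has three
simple eigenvalues, namely zero and two with product $-\Delta_{kl}$. Therefore
$$\beta(\delta)=\beta(0)+\sqrt{\delta\Delta_{klm}/\Delta_{kl}}+O(\delta),$$
and likewise for the second triple. As before $\wt\beta(\delta)\ge\beta(\delta)$, so
$\wt\Delta_{klm}>0$. Then (\ref{asym}) applies to both triples and gives
$\wt\Delta_{klm}=\Delta_{klm}$.

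Finally let $\epsilon=1$ and $\lambda=0$. The two Gram matrices have the same diagonal, the
same squares $G_{kl}^2$ and the same products $G_{1k}G_{1l}G_{kl}$. Change signs of the
$\wt\bv_k$ so that $\wt G_{1k}=G_{1k}$. These numbers are nonzero by (B), so
$\wt{\mathbf{G}}=\mathbf{G}$ and the pairs are similar. We may now assume them equal. If
$\mathcal{P}\ne\wt{\mathcal{P}}$, then (\ref{asym}) for $\mathcal{P}-\wt{\mathcal{P}}$
contradicts Lemma \ref{lem:sep}.
\end{proof}

It remains to exclude the inversion $\epsilon=-1$ and the shift $\lambda$. With enough
landmarks, linear algebra does this.

\begin{thm}\label{th:explicit}
Let $K\ge2$ and let $(\bmu,\bS)$ satisfy (A), (B) and (C). Every triple with the same disk
law as $(\bmu,\bS,h)$ has $\wt h=h$ and $(\wt\bmu,\wt\bS)$ similar to $(\bmu,\bS)$.
\end{thm}
\begin{proof}
Let $\mathcal{V}\subset\mathbb{R}^p$ consist of the vectors $(\bv_k'\A\bv_k)_k$, with $\A$
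symmetric. By (C), $\mathcal{V}$ has the maximal dimension $K(K+1)/2$ and does not contain
$\mathbf{1}_p$. With $\Delta_{kk}=0$ we have
$$\Delta_{kl}=\tr\B_k\tr\B_l-\tr\B_k\B_l.$$
This bilinear form on symmetric matrices is nondegenerate for $K\ge2$. Hence the column
space of $(\Delta_{kl})$ is $\mathcal{V}$. By (\ref{minors}) it is contained in
$\wt{\mathcal{V}}$, so $\wt{\mathcal{V}}=\mathcal{V}$. The diagonals of both Gram matrices
lie in this space, hence so does $\lambda\mathbf{1}_p$. Thus $\lambda=0$, and $\epsilon=1$
by positivity. Apply Lemma \ref{lem:minors}.
\end{proof}

For few landmarks we also need the constant term $\Lambda$ in (\ref{asym}). This gives the
main result. Its range of $N$ and $K$ is the largest possible, since the disk is a single
point when $N=2$ or $K=1$.

\begin{thm}\label{th:disk}
Let $N\ge3$ and $K\ge2$. There is a Lebesgue null set of pairs $(\bmu,\bS)$, independent of
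the generator, outside which the following holds. If $N\ge4$, every triple with the same
disk law as $(\bmu,\bS,h)$ has $\wt h=h$ and $(\wt\bmu,\wt\bS)$ similar to $(\bmu,\bS)$. If
$N=3$, the same similarity holds for every such triple with $\wt h=h$.
\end{thm}
\begin{proof}
Assume (A) and (B). Take $\boldsymbol{\xi}=(1,-1)$ and $I=(k,l)$, so that
$\bC=(\bv_k,-\ii\bv_l)$. The symmetric matrix $\bC'\bU^*$ has trace $\zeta$ and square
$\bC'\bC$, so its off-diagonal entry is $-\ii G_{kl}/\zeta$. Hence
$$(\bv_l'\bu_1^*)^2=-(\bv_k'\bu_2^*)^2=G_{kl}^2/\zeta^2,\qquad
 (\bv_k'\bu_1^*)^2+(\bv_l'\bu_2^*)^2=G_{kk}+G_{ll}.$$
It follows that
\begin{equation}\label{Lambda}
\begin{split}
 \Lambda={}&-\frac{G_{kk}+G_{ll}}2+\frac{\sigma_k+\sigma_l}{\sigma_k-\sigma_l}\,
 \frac{G_{kl}^2}{\zeta^2}\\
 &+\sum_{m\ne k,l}\sigma_m\left\{\frac{(\bv_m'\bu_1^*)^2}{\sigma_k-\sigma_m}
 +\frac{(\bv_m'\bu_2^*)^2}{\sigma_l-\sigma_m}\right\}.
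\end{split}
\end{equation}
This is a rational function of the eigenvalues, with coefficients depending only on
$\mathbf{G}$. The matched pair of the second triple has the same $\zeta$. For both values
of $\epsilon$ it also has the same factor $(\sigma_k+\sigma_l)/(\sigma_k-\sigma_l)$. Note
that $\im\zeta^{-2}\ne0$, because $\alpha,\beta>0$.

By Lemma \ref{lem:sep}, the two expansions (\ref{asym}) coincide. So $\wt q=q$ and
$b_q\kappa_1\kappa_2e^\Lambda=\wt b_q\wt\kappa_1\wt\kappa_2e^{\wt\Lambda}$. In particular,
\begin{equation}\label{phase}
 \im(\wt\Lambda-\Lambda)\in\tfrac\pi2\mathbb{Z}.
\end{equation}
We fix generic vectors $\bv_k$ and show that, for almost all eigenvalues, only
$\epsilon=1$, $\lambda=0$ is possible. The exceptional conditions define a countable union
of semialgebraic sets, so Fubini's theorem and Lemma \ref{lem:minors} then finish the
proof.

Let $p\ge3$. Put $x_1=G_{11}\Delta_{23}$, $x_2=G_{22}\Delta_{13}$ and
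$x_3=G_{33}\Delta_{12}$. Isolating $2G_{12}G_{13}G_{23}$ in the expansion of
$\Delta_{123}$ and squaring gives the hyperdeterminantal relation of \citet{HS07}:
$$\Big(\Delta_{123}-\sum_jx_j\Big)^2-4\sum_{j<j'}x_jx_{j'}
 +4G_{11}G_{22}G_{33}\Delta_{123}+4\Delta_{12}\Delta_{13}\Delta_{23}=0.$$
Applied to $\wt{\mathbf{G}}$ and combined with (\ref{minors}), it is a polynomial equation
for $\lambda$. If $K\ge3$, the coefficient of $\lambda^3$ is $4\Delta_{123}\ne0$. If $K=2$,
the coefficient of $\lambda^2$ is
$$\Delta_{12}^2+\Delta_{13}^2+\Delta_{23}^2
 -2(\Delta_{12}\Delta_{13}+\Delta_{12}\Delta_{23}+\Delta_{13}\Delta_{23}).$$
This equals $-3$ for the vectors $(1,0),(0,1),(1,1)$, so it is nonzero almost everywhere.
Thus, for almost all $(\bv_k)$, there are only finitely many candidates
$(\epsilon,\lambda,\wt{\mathbf{G}})$, and their list does not depend on the eigenvalues.

Suppose a candidate has $\wt G_{kl}^2\ne G_{kl}^2$ for some $k\ne l$. By (\ref{Lambda}),
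$\im(\wt\Lambda-\Lambda)$ is a rational function of the eigenvalues with a pole along
$\sigma_k=\sigma_l$. It is not constant, so (\ref{phase}) holds only on a null set. Every
other candidate has $\wt G_{kk}\wt G_{ll}=G_{kk}G_{ll}$ for all $k\ne l$. Since $p\ge3$,
the diagonals are then equal. If $G_{11}\ne G_{22}$, this means $\epsilon=1$ and
$\lambda=0$.

Let $p=2$ and $\wt h=h$. Now $\epsilon=1$, and the factors $b_q\kappa_1\kappa_2$ have equal
moduli, so $\re(\wt\Lambda-\Lambda)=0$. With $\chi=(\sigma_1+\sigma_2)/(\sigma_1-\sigma_2)$,
$$\wt\Lambda-\Lambda=-\lambda+\chi\lambda(G_{11}+G_{22}+\lambda)\zeta^{-2}.$$
If $\lambda\ne0$, the real part and (\ref{phase}) give
$$\chi(G_{11}+G_{22}+\lambda)\re\zeta^{-2}=1,\qquad
 \lambda\,\frac{\im\zeta^{-2}}{\re\zeta^{-2}}\in\frac\pi2\mathbb{Z}.$$
For fixed $\bv_1,\bv_2$ these confine $\lambda$, and then $\chi$, to a countable set.
\end{proof}

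\section{Unknown column covariance and central case}\label{sec:special}

Forming $\mathbf{X}\bT^{-1/2}$ presupposes that $\bT$ is known. For the Gaussian cone this
is generically unnecessary.

\begin{cor}
Let $p,K\ge2$ and $\Y\sim\mathcal{N}_{p\times K}(\bmu,\bS\otimes\bT)$. For almost every
$(\bmu,\bS,\bT)$, any matrix normal law with the same law of singular values is the law of
$\mathbf{Q}\Y\mathbf{H}$ or, when $p=K$, of $\mathbf{Q}\Y'\mathbf{H}$, for some orthogonal
$\mathbf{Q}$ and $\mathbf{H}$.
\end{cor}
\begin{proof}
Diagonalise all covariance factors. The entries of $\Y$ are then independent, with
variances $\sigma_k\theta_j$. Assume that the numbers $\log\sigma_k$, $\log\theta_j$ are
linearly independent over $\mathbb{Q}$. Lemma \ref{lem:rate}, applied to the single column
$\operatorname{vec}\Y$, shows that the law of $\|\Y\|$ gives these distinct variances
together with the corresponding $\mu_{kj}^2$.

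Four distinct variances satisfy $ab=cd$ only if they lie at the corners of a rectangle,
with $a$ opposite $b$. So two entries in a common row or column of the second array lie
in a common row or column of the first. The arrays of variances therefore agree after
permuting rows and columns, and possibly transposing. Then
$\wt\mu_{kj}=\epsilon_{kj}\mu_{kj}$ with signs $\epsilon_{kj}$.

The only part of $\E\tr(\Y\Y')^2$ which depends on these signs is
$\sum_{k\ne l,\,j\ne m}\mu_{kj}\mu_{lj}\mu_{lm}\mu_{km}$. For almost every $\bmu$, its
invariance forces the product of the signs round every rectangle to be $1$. Hence
$\epsilon_{kj}$ is a row sign times a column sign.
\end{proof}

In the central case the disk law does not depend on $h$, as observed in
\citet[Section 3]{DC10}. So some exceptional set is necessary in Theorem \ref{th:disk}. We
have not determined the smallest one. We also leave open whether Theorem \ref{th:cone} has
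any exceptions when $K\ge4$, and what happens for generators outside the class
(\ref{model}).

\section{Example: Mouse Vertebra}\label{sec:mouse}

The mouse vertebra data have $N=6$ and $K=2$. \citet{DC10} fit isotropic disk densities,
estimate $\sigma^2$ and the ten entries of $\bmu$, and refer a likelihood ratio for equal
means to $\chi^2_{10}$. When $\bS=\sigma^2\I$, however, the similarity class is specified by
the two eigenvalues of $\bmu'\bmu/\sigma^2$. The likelihood depends on the eleven
parameters only through these two numbers. So the individual estimates are not
identified, and ten degrees of freedom are not justified.

Without isotropy much more is visible. The $25$ parameters in $(\bmu,\bS)$ lose $10$
dimensions to $\mathcal{O}(5)$, one to $\mathcal{O}(2)$ and one to scale. Since $p=5>3$,
conditions (A), (B) and (C) hold on an open set with null complement. They hold, for
instance, with eigenvalues $2,3,5,7,11$ and $\bv_k=(k,k^2)'$. On this set Theorem
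\ref{th:explicit} shows that the law of $D_1/D_2$ determines all $13$ remaining parameters.
It also distinguishes the Gaussian generator from the Kotz generators with $T=2$ and $T=3$.
If size is retained, Theorem \ref{th:cone} identifies the model with no exceptional
parameters. These are statements about the laws, and we make no claim about the precision
attainable from samples of the size available in this experiment.

\end{document}
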